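# A Time Invariant Numéraire Portfolio for Every Markov Market with Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long run investment with proportional transaction costs is studied in a market driven by a homogeneous Markov process with known kernel. No ergodicity, continuity or moment condition is imposed. We construct a time invariant recursive portfolio whose wealth $S_n^*$ satisfies $\mathbb P\{\sup_n S_n/S_n^*\ge t\}\le\kappa/t$ for the wealth $S_n$ of any strategy with the same initial portfolio. Here $\kappa=(1+c_p)/(1-c_s)$, and $c_p$, $c_s$ bound the commission rates. The constant $\kappa$ is best possible, even for strategies using the whole past.

## 1 Introduction

This paper asks how well an investor who pays proportional commissions can do by applying one fixed rule to the current portfolio and the current state of the market. Without commissions the answer is classical. In a Markov market the log-optimum portfolio is such a rule, and any other wealth divided by its wealth is a supermartingale (Algoet and Cover [1]).

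With commissions, one line of work uses Markov control. Following Schäfer [16], who studied the expected growth rate, Györfi and Vajda [10] considered an arbitrary homogeneous Markov process of returns bounded away from zero and infinity. Their main theorem gives a recursive, time dependent portfolio whose wealth $\hat S_n$ satisfies
$$\liminf_{n\to\infty}\Big(\frac1n\log \hat S_n-\frac1n\log S_n\Big)\ge0\quad\text{a.s.}\tag{1}$$
for every competitor. They also obtained (1) for a mixture of infinitely many time invariant rules. Single time invariant rules with optimal growth rate are known under further assumptions. Palczewski and Stettner [14], who also allow fixed costs, assume the Feller property and uniform ergodicity. Györfi and Walk [11], who also construct data driven strategies, need bounded returns and regularity of the kernel. Pitera and Stettner [15] treat risk sensitive criteria for i.i.d. returns.

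A second line of work uses von Neumann–Gale systems. For returns bounded away from zero and infinity, Bahsoun, Evstigneev and Taksar [5], [6] obtain a strategy for which $S_n/S_n^*$ is dominated by a supermartingale; see also [4]. This numéraire property is much stronger than (1), but their strategy is a function of the whole history. For stationary markets, Evstigneev and Schenk-Hoppé [9] show that it can be taken to be a fixed function of the infinite past.

We show that a single time invariant recursive rule has the numéraire property, for every Markov kernel and simultaneously for all initial distributions. Compared with the main theorem of [10], the rule no longer depends on time, the loss in log-wealth falls from $o(n)$ to $O(1)$ with the optimal constant, and the bounds on the returns are removed. Compared with [5], [6], [9], both the strategy and its supporting prices depend only on the present state and portfolio. The main step is a fixed point argument that solves the undiscounted Bellman equation for an arbitrary kernel.

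Section 2 describes the market and Section 3 the Bellman equation. Section 4 states the optimality theorem and two lower bounds. Section 5 is a summary, and Section 6 contains the proofs.

## 2 Mathematical Setup: Markov Market with Transaction Cost

There are $d$ assets. For vectors, $|u|=\sum_j|u^{(j)}|$, and $u\circ v$ is the coordinatewise product. Inequalities, powers, exponentials and positive parts are also taken coordinatewise. The unit vectors are $e_j$, the simplex of portfolio vectors is $\Delta_d$, and $\bar b=(1/d,\dots,1/d)$.

Let $P$ be a Markov kernel on an arbitrary measurable space $E$. The observed states $Y_1,Y_2,\ldots\in E$ are adapted to a filtration $\{\mathcal F_n\}_{n\ge0}$, and
$$\mathbb P\{Y_{n+1}\in\cdot\mid\mathcal F_n\}=P(Y_n,\cdot),\qquad n\ge1.$$
The return vector of period $n$ is $X_n=x(Y_n)$, where $x:E\to\mathbb R_+^d\setminus\{0\}$ is measurable. Individual returns may be zero.

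In state $y$, the commission rates for selling and buying asset $j$ are measurable functions
$$0\le c_s^{(j)}(y)\le c_s<1,\qquad 0\le c_p^{(j)}(y)\le c_p<\infty,$$
where $c_s,c_p>0$. Put
$$\kappa=\frac{1+c_p}{1-c_s}.$$

A *strategy* is a sequence of $\mathcal F_{n-1}$-measurable vectors $b_n\in\Delta_d$, $n\ge 1$. Starting from $N_0=1$, define
$$U_n=N_{n-1}\,b_n\circ X_n,\qquad S_n=|U_n|,\qquad V_n=N_n b_{n+1}.$$
Thus $U_n$ and $V_n$ are the holdings before and after trading at time $n$, and $S_n$ is the gross wealth. The net wealth $N_n$ is determined by
$$S_n=N_n+\sum_j c_s^{(j)}(Y_n)\big(U_n^{(j)}-V_n^{(j)}\big)^++\sum_j c_p^{(j)}(Y_n)\big(V_n^{(j)}-U_n^{(j)}\big)^+.\tag{2}$$

Introduce the box of bid and ask factors
$$K_y=\prod_{j=1}^d\big[1-c_s^{(j)}(y),\,1+c_p^{(j)}(y)\big].$$
Equation (2) is equivalent to
$$\max_{q\in K_{Y_n}}\langle q,V_n-U_n\rangle=0.\tag{3}$$
Hence $N_n=W(U_n,b_{n+1},Y_n)$, where
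$$W(u,b,y)=\min_{q\in K_y}\frac{\langle q,u\rangle}{\langle q,b\rangle}\in\big[\,|u|/\kappa,\,|u|\,\big].$$
The minimum is attained at a vertex, so $W$ is continuous in $(u,b)$ and measurable in $y$. If money may be discarded, the holdings attainable from $u$ form the set
$$\Gamma_y(u)=\{v\in\mathbb R^d_+:\langle q,v\rangle\le\langle q,u\rangle\text{ for all }q\in K_y\}=\{tb:b\in\Delta_d,\ 0\le t\le W(u,b,y)\}.$$
Let $\Gamma(u)\subset\Gamma_y(u)$ be the corresponding set for the largest box $K=[1-c_s,1+c_p]^d$.

**Remark 1.** The setting of [10], which we call the *basic model*, has $Y_n=X_n\in[a_1,a_2]^d$ with $0<a_1<a_2<\infty$, and all rates equal to $c_s$ and $c_p$. A general state space also covers higher order Markov returns and observed economic factors.

## 3 The Undiscounted Markov Control Problem

In the basic model the one-step reward is
$$\ell(b,b',x)=\log\frac{W(b\circ x,b',x)}{\langle b,x\rangle}+\mathbb E\{\log\langle b',X_2\rangle\mid X_1=x\}.$$
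The strategies of [10] use the bounded solution of
$$F_\delta(b,x)=\max_{b'}\big\{\ell(b,b',x)+(1-\delta)\mathbb E\{F_\delta(b',X_2)\mid X_1=x\}\big\}\tag{4}$$
and a sequence $\delta_i\downarrow0$ in $(0,1)$. Their Strategy 1 takes for $b_{i+1}$ a maximizer in (4) at $(b_i,X_i)$ with $\delta=\delta_i$. One of the conditions for its optimality is $\sum_i(i\delta_i)^{-2}<\infty$. Their Strategy 2 divides the initial capital among experts $k=1,2,\dots$, where expert $k$ always uses $\delta=\delta_k$. Strategy 1 and all the experts start from $\bar b$.

We work without discounting. Call $h:\mathbb R_+^d\to[-\infty,\infty)$ a *valuation* if $h(0)=-\infty$, $h$ is finite elsewhere, and

- **(H1)** $h(tu)=h(u)+\log t$ for $t>0$;
- **(H2)** $h(v)\le h(u)$ for $v\in\Gamma(u)$, in particular for $0\le v\le u$;
- **(H3)** $h$ is concave;
- **(H4)** $\theta\mapsto h(u\circ e^\theta)$ is convex on $\mathbb R^d$ for every $u\ne0$.

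Put $\bar x(y)=x(y)/|x(y)|$. A common factor in the returns does not affect ratios of wealths, and this normalization removes the need for moment conditions.

**Theorem 1.** *For every market of Section 2 there are a jointly measurable function $h(u,y)$ and a bounded measurable function $\lambda(y)$ such that each $h(\cdot,y)$ is a valuation, $|h|\le\log\kappa$ on $\Delta_d\times E$, and*
$$h(u,y)+\lambda(y)=\max_{b\in\Delta_d}\Big\{\log W(u,b,y)+\int h(b\circ\bar x(z),z)\,P(y,dz)\Big\}\tag{5}$$
*for all $u\neq0$ and all $y\in E$. There is a measurable maximizer $\varphi(u,y)$ with $\varphi(tu,y)=\varphi(u,y)$ for $t>0$.*

**Remark 2.** In the basic model, $F(b,x)=h(b\circ x/\langle b,x\rangle,x)$ is a bounded solution of
$$F(b,x)+\tilde\lambda(x)=\max_{b'}\big\{\ell(b,b',x)+\mathbb E\{F(b',X_2)\mid X_1=x\}\big\},$$
where $\tilde\lambda(x)=\lambda(x)+\mathbb E\{\log|X_2|\mid X_1=x\}$. One cannot require $\tilde\lambda$ to be constant, as two absorbing states with different growth rates show. Its dependence on the state does no harm, because the investor does not influence the state.

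## 4 Optimal Portfolio Selection

**Strategy 3.** Choose a first portfolio $b_1^*$ with $\langle b_1^*,X_1\rangle>0$ a.s., for example $b_1^*=\bar b$, and put
$$b_{n+1}^*=\varphi(b_n^*\circ X_n,\,Y_n),\qquad n\ge1.\tag{6}$$
For definiteness set $\varphi(0,y)=\bar b$. The holdings and wealths of this strategy are marked by a star. The map $\varphi$ depends neither on $n$ nor on the distribution of $Y_1$.

The following is our main result.

**Theorem 2.** *For every market of Section 2 there is a measurable map $\pi(u,y)\in K_y$, defined for $u\ne0$, such that the following holds for every distribution of $Y_1$. Strategy 3 has $S_n^*>0$ a.s. for all $n$. Put $\pi_n=\pi(b_n^*\circ X_n,Y_n)$, and let $\{b_n\}$ be any strategy with $b_1\le\rho\, b_1^*$ for a constant $\rho$. Then:*

*(i) The ratio $M_n=\langle\pi_n,U_n\rangle/\langle\pi_n,U_n^*\rangle$ is a nonnegative supermartingale with $M_1\le\rho$, and*
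$$\max\{S_n/S_n^*,\ N_n/N_n^*\}\le\kappa M_n.$$

*(ii) For every finite stopping time $\tau\ge1$ and every $t>0$,*
$$\mathbb E\Big\{\frac{S_\tau}{S_\tau^*}\Big\}\le\kappa\rho,\qquad \mathbb P\Big\{\sup_n\frac{S_n}{S_n^*}\ge t\Big\}\le\frac{\kappa\rho}{t}.\tag{7}$$
*In particular, $\inf_n(\log S_n^*-\log S_n)>-\infty$ a.s.*

*(iii) Almost surely, Strategy 3 buys asset $j$ at time $n$ only if $\pi_n^{(j)}=1+c_p^{(j)}(Y_n)$, and sells it only if $\pi_n^{(j)}=1-c_s^{(j)}(Y_n)$.*

**Remark 3.** If the two strategies start from the same portfolio, then $\rho=1$. If $b_1^*=\bar b$, then $\rho=d$ works for every competitor, so Strategy 3 satisfies (1). For the commission rate $0.0015$ used in [10], $\kappa<1.0031$.

**Remark 4.** By (i) and (iii), the market prices multiplied by $\pi_n$ are shadow prices. They lie in the bid-ask spread and coincide with the price actually paid or received whenever Strategy 3 trades. Like the portfolio, $\pi_n$ is a time invariant function of $(b_n^*,Y_n)$.

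No strategy, recursive or not, achieves a smaller constant in either inequality of (7). In the next two theorems the markets are deterministic and the filtration is trivial.

**Theorem 3.** *For every $\kappa'\in(0,\kappa)$ there is a market in the basic model, with two assets and four states, having the following property. For every strategy, with wealth $S_n$, there is a strategy with the same first portfolio whose wealth satisfies $S_n'>\kappa'S_n$ for some $n$.*

Theorem 2 also cannot be obtained by a finer analysis of the discounted strategies.

**Theorem 4.** *Let $\delta_i\downarrow0$ and $\sum_i(i\delta_i)^{-2}<\infty$. Denote by $\hat S_n$ and $\tilde S_n$ the wealths of Strategies 1 and 2 of [10], and let $b_1^*=\bar b$. There is a market in the basic model, with two assets, in which*
$$\frac1{\sqrt n}\log\frac{S_n^*}{\hat S_n}\to\infty\qquad\text{and}\qquad\frac{S_n^*}{\tilde S_n}\to\infty .$$

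## 5 Summary

In every homogeneous Markov market with proportional costs as in Section 2, the undiscounted Bellman equation (5) has a solution. Its maximizer is a time invariant recursive portfolio that no competitor beats by more than an almost surely finite factor, and the constant in the tail bound for this factor is optimal. The kernel is assumed known. The construction involves limits and measurable selections, and we make no claim about its computational cost.

## 6 Proofs

We use the measurable maximum theorem in the following form (Aliprantis and Border [2], Theorems 18.5 and 18.19). Let $C$ be a compact metric space and let $\omega$ range over a measurable space. Suppose that the sets $L(\omega)\subset C$ are nonempty and compact, and that $\omega\mapsto\operatorname{dist}(a,L(\omega))$ is measurable for each $a\in C$. Let the real function $\psi(\omega,a)$ be measurable in $\omega$ and continuous in $a$. Then $\max_{a\in L(\omega)}\psi(\omega,a)$ is measurable and has a measurable maximizer. Such a $\psi$ is also jointly measurable ([2], Lemma 4.51).

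The first lemma adapts the normal structure idea of Kirk [13] and the iteration of asymptotic centers used by Casini and Maluta [8]. A related stochastic fixed point theorem, for strictly nonexpansive maps over a measure preserving transformation, is in Babaei, Evstigneev and Pirogov [3]. Here neither strictness nor an invariant measure is available.

**Lemma 1.** *Let $C$ be a nonempty compact convex subset of a normed space, and let $\mathcal M$ be the set of measurable maps $E\to C$. Suppose that $T:\mathcal M\to\mathcal M$ satisfies*
$$\|Tf(y)-Tg(y)\|\le\int\|f(z)-g(z)\|\,P(y,dz)\tag{8}$$
*for all $f,g\in\mathcal M$ and $y\in E$. Then some $f\in\mathcal M$ satisfies $Tf(y)=f(y)$ for every $y$.*

**Proof.** By induction, (8) holds with $T^k$ and $P^k$ in place of $T$ and $P$. For $f\in\mathcal M$, let $L_f(y)$ be the nonempty compact set of cluster points of the sequence $\{T^nf(y)\}$. For $a\in C$ put
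$$R_f(a,y)=\limsup_{n\to\infty}\|a-T^nf(y)\|=\max_{w\in L_f(y)}\|a-w\|.$$
This function is convex and continuous in $a$. For $g\in\mathcal M$, Fatou's lemma for bounded functions gives
$$R_f(T^kg(y),y)\le\limsup_n\int\|g(z)-T^nf(z)\|\,P^k(y,dz)\le\sup_zR_f(g(z),z).\tag{9}$$

Call $f$ *$r$-stable* if $\|T^kf(y)-f(y)\|\le r$ for all $k$ and $y$. For $r>0$, let $\nu(r)$ be the least number of closed balls of radius $r/4$, with centers in $C$, that cover $C$.

*Step 1: reducing $r$.* Let $f$ be $r$-stable. By (8), $\|T^{n+k}f(y)-T^nf(y)\|\le r$, so $L_f(y)$ has diameter at most $r$. Let $a_1,\dots,a_\nu$ be the centers of a cover with $\nu=\nu(r)$. The function
$$y\mapsto\operatorname{dist}(a,L_f(y))=\liminf_n\|a-T^nf(y)\|$$
is measurable for each $a$. We can therefore choose measurably a point $\zeta_i(y)\in L_f(y)$ nearest to $a_i$. Define
$$f'(y)=\frac1\nu\sum_{i=1}^\nu\zeta_i(y),\qquad r'=r\Big(1-\frac1{2\nu(r)}\Big).$$
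Any $w\in L_f(y)$ is within $r/4$ of some $a_i$, and hence within $r/2$ of the corresponding $\zeta_i(y)$. It is within $r$ of all the other $\zeta_j(y)$. Thus $R_f(f'(y),y)\le r'$ for every $y$.

By (9), $T^kf'(y)$ is within $r'$ of every point of $L_f(y)$. It is therefore within $r'$ of $f'(y)$, which is an average of such points. So $f'$ is $r'$-stable.

*Step 2: iteration.* Take any $f_0\in\mathcal M$ and $r_0>\operatorname{diam}C$, and put $f_{m+1}=f_m'$, $r_{m+1}=r_m'$. Each $f_m$ is $r_m$-stable, and $r_m$ decreases. If its limit $r$ were positive, then $r_{m+1}\le(1-1/(2\nu(r)))\,r_m$ for all $m$, a contradiction. Hence $r_m\to0$.

*Step 3: convergence.* Fix $m$. We claim that
$$R_{f_m}(f_l(y),y)\le r_m\qquad\text{for all }l\ge m\text{ and all }y.\tag{10}$$
For $l=m$ this follows from stability. Suppose that it holds for $l$. By (9), the closed convex set $\{a\in C:R_{f_m}(a,y)\le r_m\}$ contains every $T^kf_l(y)$. It then contains $L_{f_l}(y)$, and so it contains $f_{l+1}(y)$. This proves (10).

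By (10), both $f_l(y)$ and $f_m(y)$ are within $r_m$ of any point of $L_{f_m}(y)$. Hence $f_m$ converges uniformly to some $f\in\mathcal M$, with $\|f(y)-f_m(y)\|\le2r_m$. Using (8) and stability, $\|Tf(y)-f(y)\|\le 2r_m+r_m+2r_m\to0$. ∎

**Lemma 2.** *(a) The set $\{(u,v):u\in\mathbb R^d_+,\ v\in\Gamma_y(u)\}$ is a convex cone, and $v\in\Gamma_y(u)$ implies $\Gamma_y(v)\subset\Gamma_y(u)$.*

*(b) For $u,v\in\mathbb R^d_+\setminus\{0\}$, every valuation satisfies*
$$h(v)-h(u)\le\min\Big\{\log\frac{\kappa|v|}{|u|},\ \frac{\kappa|v-u|}{|u|}\Big\}.$$

*(c) Let $\mathcal A_y$ be the set of matrices $A$ with $Ae_j\in\Gamma_y(e_j)$ for all $j$. Then $\Gamma_y(u)=\{Au:A\in\mathcal A_y\}$.*

**Proof.** Part (a) is immediate from the definition. For $q\in K$, the ratio $\langle q,v\rangle/\langle q,u\rangle$ is at most $\kappa|v|/|u|$ and at most $1+\kappa|v-u|/|u|$. So $v\in\Gamma(tu)$ when $t$ is either of these numbers, and (b) follows from (H1) and (H2).

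In (c), the inclusion $\supset$ follows from (a). Conversely, let $v\in\Gamma_y(u)$ and put $\sigma=\sum_j(1-c_s^{(j)}(y))(u^{(j)}-v^{(j)})^+$. For $q\in K_y$,
$$\langle q,(v-u)^+\rangle\le\sum_j(1+c_p^{(j)}(y))(v^{(j)}-u^{(j)})^+\le\sigma.$$
If $\sigma=0$, then $v=u$ and we take the identity matrix. Otherwise let $t_j=(u^{(j)}-v^{(j)})^+/u^{(j)}\in[0,1]$, with $0/0=0$, and define
$$Ae_j=(1-t_j)e_j+t_j\,(1-c_s^{(j)}(y))\,\frac{(v-u)^+}{\sigma}.$$
Then $\langle q,Ae_j\rangle\le q^{(j)}$ for $q\in K_y$, and $Au=u-(u-v)^++(v-u)^+=v$. ∎

**Proof of Theorem 1.** Equip the continuous functions on $\Delta_d$ that vanish at $\bar b$ with the norm $\|h\|=\max h-\min h$, which is equivalent to the supremum norm. Let $C$ be the set of valuations with $h(\bar b)=0$, identified with their restrictions to $\Delta_d$. It contains $\log|u|$. Properties (H1)–(H4) are preserved by convex combinations and by limits. By Lemma 2(b), the members of $C$ are $\kappa$-Lipschitz on $\Delta_d$ and bounded there by $\log\kappa$. So $C$ is convex, and compact by the Arzelà–Ascoli theorem.

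A map $y\mapsto h(\cdot,y)\in C$ is measurable exactly when every $h(u,\cdot)$ is measurable, and then $h$ is jointly measurable. For such an $h$ put
$$Q_h(v,y)=\int h(v\circ\bar x(z),z)\,P(y,dz)\in[-\infty,\infty).$$
The integrand is at most $\log(\kappa|v|)$, so the integral is well defined. Also $Q_h(\bar b,y)\ge-\log(\kappa d)$. The function $Q_h(\cdot,y)$ is concave and nondecreasing, and it satisfies (H1).

Moreover, $\exp Q_h(\cdot,y)$ is continuous on $\Delta_d$. Upper semicontinuity follows from Fatou's lemma. For lower semicontinuity, let $b_n\to b$ and $0<\varepsilon<1$. Eventually $b_n\ge(1-\varepsilon)b$, and then $Q_h(b_n,y)\ge Q_h(b,y)+\log(1-\varepsilon)$.

The measurable maximum theorem, applied to $W(u,b,y)\exp Q_h(b,y)$, now shows that
$$H_h(u,y):=\max_{b\in\Delta_d}\{\log W(u,b,y)+Q_h(b,y)\}=\max_{v\in\Gamma_y(u)}Q_h(v,y)\tag{11}$$
is measurable and has a measurable maximizer $b$. For $u\in\Delta_d$,
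$$-\log(\kappa^2d)\le H_h(u,y)\le\log\kappa.\tag{12}$$

We check that $H_h(\cdot,y)$ is a valuation. Lemma 2(a) gives (H1), (H3) and the following stronger form of (H2):
$$H_h(v,y)\le H_h(u,y)\qquad\text{for }v\in\Gamma_y(u).\tag{13}$$
For (H4) we use the log-convexity of sums of exponentials, as in Kingman [12]. Fix $u\ne0$, $A\in\mathcal A_y$ and $z\in E$, and put
$$a(\theta)=\bar x(z)\circ A(u\circ e^\theta).$$
Each coordinate of $a(\theta)$ is a nonnegative combination of the numbers $e^{\theta^{(j)}}$, so the support of $a(\theta)$ does not depend on $\theta$. Given $\theta_0,\theta_1$, we can thus write $a(\theta_1)=a(\theta_0)\circ e^\xi$ with $\xi\in\mathbb R^d$. For $0<t<1$ and $\theta_t=(1-t)\theta_0+t\theta_1$, Hölder's inequality gives
$$a(\theta_t)\le a(\theta_0)^{1-t}\circ a(\theta_1)^t=a(\theta_0)\circ e^{t\xi}.$$
By (H2) and (H4) for $h(\cdot,z)$,
$$h(a(\theta_t),z)\le(1-t)\,h(a(\theta_0),z)+t\,h(a(\theta_1),z),$$
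and this is trivially true if $a\equiv0$. Integrating in $z$ and using Lemma 2(c), we get
$$Q_h\big(A(u\circ e^{\theta_t}),y\big)\le(1-t)H_h(u\circ e^{\theta_0},y)+tH_h(u\circ e^{\theta_1},y).$$
By Lemma 2(c) again, the supremum of the left side over $A\in\mathcal A_y$ is $H_h(u\circ e^{\theta_t},y)$. This proves (H4).

Consequently
$$(Th)(u,y)=H_h(u,y)-H_h(\bar b,y)$$
defines a map $T:\mathcal M\to\mathcal M$. To verify (8), take $h,g\in\mathcal M$, and let $m_-(z)$ and $m_+(z)$ be the minimum and maximum of $h(\cdot,z)-g(\cdot,z)$ on $\Delta_d$. By (H1), $g+m_-\le h\le g+m_+$ on all of $\mathbb R^d_+\times E$. Integrating and maximizing, we find for $u\ne0$ that
$$\int m_-(z)\,P(y,dz)\le H_h(u,y)-H_g(u,y)\le\int m_+(z)\,P(y,dz).$$
Since $m_+(z)-m_-(z)=\|h(\cdot,z)-g(\cdot,z)\|$, inequality (8) follows.

Lemma 1 yields $h=Th$. This is (5) with $\lambda(y)=H_h(\bar b,y)$, which is bounded by (12). Finally, choose a measurable maximizer $\varphi$ on $\Delta_d\times E$ and extend it by $\varphi(u,y)=\varphi(u/|u|,y)$. ∎

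**Proof of Theorem 2.** We obtain the prices as marginal values of the holdings, a device used for finite horizons by Benedetti, Campi, Kallsen and Muhle-Karbe [7]. With $h$ from Theorem 1 and $u\neq0$, define
$$p^{(j)}(u,y)=\lim_{t\downarrow0}\frac{h(u+te_j,y)-h(u,y)}t.$$
The limit exists by concavity, and it lies in $[0,\kappa/|u|]$ by (H2) and Lemma 2(b). The vector $p$ is measurable, and $p(tu,y)=p(u,y)/t$. We establish three properties of $p$.

First,
$$\langle p(u,y),u\rangle=1.\tag{14}$$
Suppress $y$ and let $t>0$. By (H1) and (H3),
$$\log(1+t)\ge\frac1d\sum_j\big[h(u+td\,u^{(j)}e_j)-h(u)\big].$$
The vector $(t,\dots,t)$ is the average of the vectors $td\,e_j$, so by (H1) and (H4),
$$t\le\frac1d\sum_j\big[h\big(u+(e^{td}-1)u^{(j)}e_j\big)-h(u)\big].$$
Dividing both inequalities by $t$ and letting $t\downarrow0$ gives (14).

Second, $p(u,y)$ is a positive multiple of a point of $K_y$. For all $i,j$ and $t>0$,
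$$u+\frac{t\,e_i}{1+c_p^{(i)}(y)}\in\Gamma_y\Big(u+\frac{t\,e_j}{1-c_s^{(j)}(y)}\Big).$$
Since $h=H_h-\lambda$, inequality (13) implies
$$\frac{p^{(i)}(u,y)}{1+c_p^{(i)}(y)}\le\frac{p^{(j)}(u,y)}{1-c_s^{(j)}(y)}.$$
Let $\mu(u,y)$ be the maximum of the left side over $i$. It is positive by (14). Then $\pi=p/\mu$ is measurable, lies in $K_y$, and satisfies $\pi(tu,y)=\pi(u,y)$.

Third, put $v=W(u,\varphi(u,y),y)\,\varphi(u,y)$. The number $Q_h(v,y)=h(u,y)+\lambda(y)$ is finite, so
$$v\circ x(z)\ne0\quad\text{for }P(y,\cdot)\text{-almost every }z.\tag{15}$$
Since $v+te_j\in\Gamma_y(u+te_j)$, equations (5) and (11) give
$$h(u+te_j,y)-h(u,y)\ge\int\Big[h\big(v\circ\bar x(z)+t\bar x^{(j)}(z)e_j,z\big)-h\big(v\circ\bar x(z),z\big)\Big]P(y,dz).$$
The integrand is nonnegative. Divide by $t$, and apply Fatou's lemma and the homogeneity of $p$:
$$p^{(j)}(u,y)\ge\int x^{(j)}(z)\,p^{(j)}(v\circ x(z),z)\,P(y,dz).\tag{16}$$

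Now take $(u,y)=(U_n^*,Y_n)$, so that $v=V_n^*$ and $U_{n+1}^*=V_n^*\circ X_{n+1}$. By (15) and induction, $U_n^*\ne0$ a.s. for all $n$. Put $p_n=p(U_n^*,Y_n)$. By (14), $M_n=\langle p_n,U_n\rangle$, and $U_1\le\rho U_1^*$ gives $M_1\le\rho$. By (16) and the Markov property,
$$\mathbb E\{X_{n+1}\circ p_{n+1}\mid\mathcal F_n\}\le p_n.$$
The vector $V_n$ is nonnegative and $\mathcal F_n$-measurable. Therefore
$$\mathbb E\{M_{n+1}\mid\mathcal F_n\}=\big\langle\mathbb E\{X_{n+1}\circ p_{n+1}\mid\mathcal F_n\},V_n\big\rangle\le\langle p_n,V_n\rangle\le\langle p_n,U_n\rangle=M_n,\tag{17}$$
where the last inequality uses (3) and $\pi_n\in K_{Y_n}$.

For Strategy 3 itself both ends of (17) equal one, so
$$\langle p_n,V_n^*\rangle=\langle p_n,U_n^*\rangle=1\quad\text{a.s.}\tag{18}$$
Any two coordinates of $p_n$ have ratio at most $\kappa$. Hence (17) and (18) give
$$S_n/S_n^*\le\kappa\langle p_n,U_n\rangle=\kappa M_n,\qquad N_n/N_n^*\le\kappa\langle p_n,V_n\rangle\le\kappa M_n.$$
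This proves (i). Part (ii) follows from optional stopping and the maximal inequality for nonnegative supermartingales.

By (3) and (18), $\pi_n$ maximizes $\langle q,V_n^*-U_n^*\rangle$ over the box $K_{Y_n}$. Its $j$-th coordinate is therefore the upper endpoint if asset $j$ is bought, and the lower endpoint if it is sold. This is (iii). ∎

**Proof of Theorem 3.** Choose $\alpha\in(\kappa'/\kappa,1)$, and let $X_1,X_2,\dots$ run periodically through
$$(1,\alpha),\quad(1,\alpha/\kappa^2),\quad(\alpha,1),\quad(\alpha/\kappa^2,1).$$
These vectors are distinct, so the process is homogeneous Markov. In each period, call the asset with return one *good* and the other *bad*. Define
$$p_0=p_1=(1,1/\kappa),\qquad p_2=p_3=(1,\kappa),\qquad p_{n+4}=\kappa^2p_n.$$
Each $p_n$ is a positive multiple of a point of $K$. Checking the four cases shows that $p_n\circ X_n$ equals $p_{n-1}$ with the coordinate of the bad asset of period $n$ multiplied by $\alpha$.

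Given a strategy, let $\beta_n$ be the weight of the bad asset in $b_n$, and put $Z_n=\langle p_n,U_n\rangle$. For $n\ge2$,
$$Z_n\le\Big(1-\frac{(1-\alpha)\beta_n}{\kappa}\Big)\langle p_{n-1},V_{n-1}\rangle\le\Big(1-\frac{(1-\alpha)\beta_n}{\kappa}\Big)Z_{n-1}.$$

Suppose first that $\sum\beta_n=\infty$, so that $Z_n\to0$. Let the competitor start with $b_1$ and hold only the good asset from period 2 on. Each of its switches at a time $n\ge2$ turns one dollar into $1/\kappa$ dollars and preserves the value under $p_n$. So $Z_n'$ is a positive constant for $n\ge2$, and $S_n'/S_n\ge Z_n'/(\kappa Z_n)\to\infty$.

Otherwise $\beta_n\to0$. Take $n\equiv2\pmod4$. Then $U_n^{(2)}\le\beta_nS_n$, and $\langle p_n,V_n\rangle\le\langle p_n,U_n\rangle$ yields
$$\kappa(1-\beta_{n+1})N_n\le(1+\kappa\beta_n)S_n.$$
Also $S_{n+1}\le N_n$. Let the competitor copy the strategy through period $n$ and make no trade at time $n$. Then $S_{n+1}'\ge\alpha S_n$, so
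$$\frac{S_{n+1}'}{S_{n+1}}\ge\alpha\kappa\,\frac{1-\beta_{n+1}}{1+\kappa\beta_n}.$$
This exceeds $\kappa'$ when $n$ is large. ∎

**Proof of Theorem 4.** Put $D_n=\sum_{i\le n}\delta_i$. By Jensen's inequality,
$$\frac{(n/2)^3}{D_n^2}\le\sum_{n/2<i\le n}\delta_i^{-2}\le n^2\sum_{i>n/2}(i\delta_i)^{-2}=o(n^2),$$
so $D_n/\sqrt n\to\infty$. Let
$$\gamma=\sqrt\kappa,\qquad c=1-1/\gamma,\qquad\varepsilon_n=c\,\delta_n(1+1/n)/2,\qquad J=\{2,4,8,\dots\}.$$
Define $X_n=(1,e^{\varepsilon_n})$ for $n\notin J$, and $X_n=(1,\kappa^{-2}e^{\varepsilon_n-1})$ for $n\in J$. The sequence $\varepsilon_n\in(0,1)$ is strictly decreasing, so these vectors are distinct. The kernel that sends $X_n$ to $X_{n+1}$ and fixes all other points gives a market in the basic model.

A maximizer in (4) at time $n$ is the first step of a plan maximizing
$$\Phi=\sum_{k\ge0}(1-\delta)^k\log\frac{S_{n+k+1}}{S_{n+k}}=\delta\sum_{k\ge0}(1-\delta)^k\log\frac{S_{n+k+1}}{S_n}.$$
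Allowing money to be discarded does not raise the maximum, since the same portfolio vectors without discarding give at least as much wealth. We show two facts about any maximizer.

*(a) If $n+1\in J$, then $b_{n+1}=e_1$.* Suppose that $V_n^{(2)}=s>0$, and write $\eta=X_{n+1}^{(2)}<\kappa^{-2}$. Replace $V_n$ by $V_n-se_2+(s/\kappa)e_1\in\Gamma(U_n)$. The next holding becomes
$$U'=U_{n+1}-\eta se_2+(s/\kappa)e_1.$$
It satisfies $|U'|>S_{n+1}$ and $U_{n+1}+s(1/\kappa-\kappa\eta)e_1\in\Gamma(U')$. The old plan can thus be continued with an additional positive amount kept in asset 1. This increases $\Phi$, a contradiction.

*(b) If $b_n=e_1$ and $\delta\ge\delta_n$, then $b_{n+1}=e_1$.* Normalize $S_n=1$, and for any plan put $G_m=V_m^{(1)}+\gamma V_m^{(2)}$. Since $1<\gamma<\kappa$, trading does not increase this value of the holdings, and $G_n<1$ unless $b_{n+1}=e_1$. For $m\ge n$ we have $X_{m+1}^{(2)}\le e^{c\delta}$, while $\delta+(1-\delta)\gamma=\gamma(1-c\delta)$. Hence
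$$\delta S_{m+1}+(1-\delta)G_{m+1}\le V_m^{(1)}+e^{c\delta}\gamma(1-c\delta)V_m^{(2)}\le G_m.$$
Summing with weights $(1-\delta)^{m-n}$ gives $\delta\sum_k(1-\delta)^kS_{n+k+1}\le G_n$. By Jensen's inequality, $\Phi\le\log G_n$. Staying in asset 1 gives $\Phi=0$, which proves (b).

By (a) and (b), Strategy 1 holds only asset 1 from period 2 on, so $\hat S_n$ is bounded. Likewise, expert $k$ of Strategy 2 holds only asset 1 from the first period in $J$ after $k$ onward, so its wealth $S_n^{(k)}$ is bounded in $n$.

The strategy that holds asset 1 in the periods of $J$ and asset 2 otherwise makes $O(\log n)$ switches up to time $n$. Its log-wealth is at least $cD_n/2-O(\log n)$. By Theorem 2 with $\rho=2$,
$$\log S_n^*\ge cD_n/2-O(\log n).$$
This proves the first assertion, and also shows that $S_n^{(k)}/S_n^*\to0$ for each $k$. Theorem 2 bounds all these ratios by $\kappa$. Since $\tilde S_n$ is a fixed convex combination of the $S_n^{(k)}$, dominated convergence gives $\tilde S_n/S_n^*\to0$. ∎
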